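# Coherent density estimation on the simplex and its cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional data are routinely reduced before they are smoothed, by merging parts (amalgamation) or by discarding parts and renormalizing (subcomposition). We call an estimation method coherent if reducing and smoothing can be done in either order. The Dirichlet kernel estimator is not coherent, and we ask what it costs to replace it by a method that is. We show that every coherent method, with no linearity assumed, is a kernel estimator whose kernel has a covariance matrix of Dirichlet type. We construct such a kernel from positive stable variables. Its mean integrated absolute error is $\mathcal O(n^{-1/(d+2)})$ for twice continuously differentiable densities on the $d$-dimensional simplex. We prove that no coherent method has a better rate at any density, and that for non-negative kernel estimators the obstruction is already present with three parts. For smooth densities, the usual rate $n^{-2/(d+4)}$ returns as soon as one gives up amalgamations, subcompositions or non-negativity.

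## 1. Introduction

A composition is a vector of proportions that sum to one. For such data, Ouimet and Tolosana-Delgado [21] developed the asymptotic theory of the Dirichlet kernel estimator. It is non-negative, it stays on the $d$-dimensional simplex, and its mean integrated absolute error (MIAE) is $\mathcal O(n^{-2/(d+4)})$ for twice continuously differentiable targets. In their case study, however, it is not applied to the compositions that were recorded. The 25 recorded minerals are first merged into 5 groups, which is an *amalgamation*. Three groups at a time are then selected and renormalized, which is a *subcomposition*. Each resulting ternary diagram is smoothed separately.

Would one get the same diagrams by smoothing first and reducing afterwards? This property, which we call *coherence*, ensures that analysts who record different parts agree about the ratios they have in common. Its Euclidean analogue costs nothing, since Gaussian smoothing commutes with orthogonal projections. The Dirichlet kernel estimator is not coherent. Our goal is to find out whether any density estimator on the simplex is, and how accurate it can be.

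We first prove that coherence forces an arbitrary method to be a kernel estimator with a non-random kernel. We then exhibit a coherent kernel with MIAE of order $n^{-1/(d+2)}$. The main result is a matching lower bound, valid for all coherent methods and at each individual density. In terms of rates, coherence therefore has the same effect as doubling the dimension. The loss needs all three requirements, as the following summary for smooth targets shows.

| Estimator | Non-negative | Commutes with amalgamations | Commutes with subcompositions | MIAE |
|---|---|---|---|---|
| Stable kernel | yes | yes | yes | $\asymp n^{-1/(d+2)}$, optimal |
| Mixture of Dirichlet kernels | yes | yes | no | $\mathcal O(n^{-2/(d+4)})$ |
| Logistic-normal kernel | yes | no | yes | $\mathcal O(n^{-2/(d+4)})$ |
| Twiced stable kernel | no | yes | yes | $\mathcal O(n^{-2/(d+4)})$ |

The paper is arranged as follows. Section 2 reviews earlier work, and Section 3 defines coherence and the stable kernels. The results are stated in Section 4, related to the case study of [21] in Section 5, and proved in Section 6.

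## 2. Overview of the literature

Aitchison and Lauder [3] proposed the Dirichlet and logistic-normal kernels for compositional data, and Chacón et al. [7] compared bandwidth matrices for the latter. Chen [8] studied Beta kernels ($d=1$), and his results were extended to all dimensions in [21]. Bertin et al. [6] found ranges of Hölder classes and $L^p$ losses for which the Dirichlet kernel estimator is minimax, including the $L^1$ loss up to smoothness two. Dependent and missing observations were treated by Daayeb et al. [9] and Baraket et al. [4]. A general framework of associated kernels is due to Kokonendji and Somé [17]. These results concern one simplex at a time.

Subcompositional coherence is a basic principle of Aitchison's approach [2]. Log-ratio methods respect it but behave badly under amalgamation. For discussions, see Scealy and Welsh [22] and Erb and Ay [12]. We are not aware of earlier work on density estimators that respect both operations, or of any risk bound for them.

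The closest results come from opinion pooling, where $n$ probability vectors are combined into one. McConway [19] showed that rules which commute with amalgamation are weighted averages, and Aczél et al. [1] treated the affine version. Adding compatibility with conditioning or with Bayesian updating leaves only dictatorships, see Dalkey [10] and Genest [14]. Lemmas 1(a) and 3 below are instances of the arguments in [1, 19]. Our Theorem 1 is a randomized counterpart of the dictatorship theorems: a draw from a coherent estimate is obtained by picking one observation at random and perturbing it without regard to the others.

The distributions that we use as kernels are classical, see Lamperti [18], Kingman [16] and Barlow et al. [5]. They come from random partitions that are invariant under thinning. Starr et al. [23] described a much larger family of such partitions and conjectured that it is complete. Our lower bound needs no classification of this kind.

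## 3. Coherence and stable kernels: definitions and properties

For $k\ge2$, let $\Delta_k=\{x\in(0,1)^k:\|x\|_1=1\}$, and write $\mathcal C(u)=u/\|u\|_1$. Throughout, $D=d+1$, the closure of $\Delta_D$ is denoted by $\mathcal S_d$, and densities on $\Delta_D$ refer to Lebesgue measure in the first $d$ coordinates. The observations $X^1,\dots,X^n$ are i.i.d. with law $F$ and density $f$ on $\Delta_D$. If $K_a$ is the Dirichlet density with parameter $a\in(0,\infty)^D$, the estimator of [21] is
$$
\hat f_{n,b}(s)=\frac1n\sum_{i=1}^nK_{s/b+1}(X^i).\tag{1}
$$

For $l\geq2$, a map $\Pi:\Delta_k\to\Delta_l$ is called

- an *amalgamation* if $\Pi(x)=(\sum_{j\in A_1}x_j,\dots,\sum_{j\in A_l}x_j)$ for an ordered partition of $\{1,\dots,k\}$ into non-empty sets;
- a *subcomposition* if $\Pi(x)=\mathcal C(x_{j_1},\dots,x_{j_l})$ for distinct indices $j_1,\dots,j_l$.

Maps of either kind are called *reductions*. They include the permutations of the parts.

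**Definition 1.** Fix $n$. A *method* $T$ assigns to every $k\ge2$ and every sample $\mathbf x=(x^1,\dots,x^n)\in\Delta_k^n$ a probability measure $T(\mathbf x)$ on $\Delta_k$, measurably and symmetrically in the observations. It is *coherent* if, for every reduction $\Pi$,
$$
T(\Pi(x^1),\dots,\Pi(x^n))=T(\mathbf x)\circ\Pi^{-1}.\tag{2}
$$

The risk is $\mathrm{MIAE}_f[T]=\mathbb E\|T(X^1,\dots,X^n)-F\|_{\mathrm{TV}}$, with the norm scaled to equal the $L^1$ distance when densities exist. Symmetry is no restriction for lower bounds, because averaging over the orderings of the sample preserves (2) and does not increase the risk. The empirical measure is coherent, but it has no density.

Definition 1 involves all numbers of parts and treats the parts alike. For kernel estimators we also use a much weaker notion, which does neither.

**Definition 2.** Fix $d\ge2$. A *non-negative kernel* is a measurable family $P=(P_x)_{x\in\Delta_D}$ of finite measures on $\Delta_D$, and its estimator is $n^{-1}\sum_iP_{X^i}$. It is *weakly coherent* if, for every reduction $\Pi$, the measure $P_x\circ\Pi^{-1}$ depends on $x$ only through $\Pi(x)$.

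The total mass of a weakly coherent kernel is a function of $x_1$ alone and also of $x_2$ alone. It is therefore constant, as one sees by comparing points whose first two coordinates are $(x_1,\varepsilon)$ and $(x_1',\varepsilon)$. For (1), the mass $\int K_{s/b+1}(x)\,\mathrm ds$ is positive and tends to $0$ as $x_1\to0$. So (1) is not even weakly coherent.

We now construct a coherent method. Let $b\in(0,1)$ and $\alpha=1-b$, and let $S_1,S_2,\dots$ be i.i.d. positive stable variables with $\mathbb E[e^{-tS_1}]=e^{-t^\alpha}$. The *stable kernel* and its estimator are
$$
P^b_x=\text{law of }\ \mathcal C\big(x_1^{1/\alpha}S_1,\dots,x_k^{1/\alpha}S_k\big),\qquad T_{n,b}(\mathbf x)=\frac1n\sum_{i=1}^nP^b_{x^i}.\tag{3}
$$
Identity (2) holds for subcompositions because $\mathcal C$ ignores common factors. It holds for amalgamations because $\sum_{j\in A}x_j^{1/\alpha}S_j$ has the law of $(\sum_{j\in A}x_j)^{1/\alpha}S_1$, and sums over disjoint sets are independent. The kernel has a density in every dimension. For two parts $(x,1-x)$, it is Lamperti's density
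$$
s\longmapsto\frac{\sin(\pi\alpha)}{\pi}\cdot\frac{x(1-x)\,s^{\alpha-1}(1-s)^{\alpha-1}}{(1-x)^2s^{2\alpha}+2x(1-x)s^\alpha(1-s)^\alpha\cos(\pi\alpha)+x^2(1-s)^{2\alpha}}.
$$

## 4. Main results

The upper bounds use one of two assumptions, and the lower bounds use neither.

- **(A2)** The density $f$ belongs to $C^2(\mathcal S_d)$.
- **(A4)** The density $f$ belongs to $C^4(\mathcal S_d)$.

The positive constants $c$ and $C$, and those implied by $\mathcal O$ and $\asymp$, may change from line to line. They may depend on $d$ and on the target densities, but never on $n$, the bandwidth or the method. The Euclidean norm is $\|\cdot\|$. We write $\mathbb P_x$ and $\mathbb E_x$ when $Y$ has law $P_x$.

**Theorem 1 (Structure of coherent methods).** *Let $T$ be coherent and set $P_x=T(x,\dots,x)$. For every $k\geq2$ and every $\mathbf x\in\Delta_k^n$,*
$$
T(\mathbf x)=\frac1n\sum_{i=1}^nP_{x^i}.\tag{4}
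$$
*Moreover, there is a number $b\in[0,1)$ such that, for all $k\geq 2$ and $x\in\Delta_k$,*
$$
\mathbb E_x[Y]=x,\qquad \mathrm{Cov}_x(Y)=b\,\big(\mathrm{diag}(x)-xx^\top\big).\tag{5}
$$

Thus a coherent method has a bandwidth that does not depend on the data. To first order, (5) is the covariance of the Dirichlet kernel computed in [21, Section 3]. The shape of a coherent kernel is nevertheless very different. The next result shows this, and it explains why we work with the MIAE.

**Theorem 2 (Failure of square integrability).** *Let $d\ge2$ and let $T$ be coherent. There is no sample $\mathbf x\in\Delta_D^n$ for which $T(\mathbf x)$ has a square integrable density.*

**Theorem 3 (Mean integrated absolute error of the stable kernel).** *Assume (A2). For $n\ge1$ and $0<b\le1/2$,*
$$
\mathrm{MIAE}_f[T_{n,b}]=\mathcal O(b)+\mathcal O(n^{-1/2}b^{-d/2}).
$$
*In particular, $b=n^{-1/(d+2)}/2$ gives the rate $\mathcal O(n^{-1/(d+2)})$.*

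For the Dirichlet kernel, the second term is $n^{-1/2}b^{-d/4}$ [21, Theorem 3]. Our main result says that the resulting loss cannot be avoided.

**Theorem 4 (Lower bounds).**

*(i) Let $d\ge1$ and let $f$ be any density on $\Delta_D$. There is $c>0$ such that, for every $n\geq1$ and every coherent method $T$,*
$$
\mathrm{MIAE}_f[T]\ge c\,n^{-1/(d+2)}.
$$

*(ii) Let $d\ge2$ and let $f_0,f_1$ be any two densities on $\Delta_D$ with different mean vectors. There is $c>0$ such that, for every $n\geq1$ and every weakly coherent non-negative kernel $P$,*
$$
\max_{f\in\{f_0,f_1\}}\mathrm{MIAE}_f\Big[\frac1n\sum_{i=1}^nP_{X^i}\Big]\ge c\,n^{-1/(d+2)}.
$$

One density would not suffice in (ii), since the constant kernel $P_x=F$ is weakly coherent. Part (ii) covers every associated kernel on the simplex. In particular, no deterministic renormalization or reparametrization of the kernel in (1) makes it weakly coherent while keeping its rate. Theorems 3 and 4 together give the following.

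**Corollary 1 (Optimal coherent rate).** *Under (A2), the infimum of $\mathrm{MIAE}_f[T]$ over all coherent methods is $\asymp n^{-1/(d+2)}$, and the stable kernel attains this order.*

The last theorem shows that each requirement is needed in Theorem 4.

**Theorem 5 (Dropping one requirement).** *The estimators built from the following kernels have $\mathrm{MIAE}_f=\mathcal O(n^{-2/(d+4)})$.*

*(a) Assume (A2). Take the law of $\mathrm{Dirichlet}(M+x/N)$, where $M\sim\mathrm{Multinomial}(N,x)$ and $N=\lceil n^{2/(d+4)}\rceil$. This method satisfies (2) for all amalgamations.*

*(b) Assume (A2). Take the law of $\mathcal C\big((x_je^{\sqrt b\,G_j})_j\big)$, where the $G_j$ are i.i.d. standard normal and $b=n^{-2/(d+4)}$. This method satisfies (2) for all subcompositions.*

*(c) Assume (A4). Take the signed kernel $2P_x^b-\int P^b_y\,P^b_x(\mathrm dy)$ with $b=n^{-1/(d+4)}$. This estimator has total mass one and satisfies (2) for all reductions.*

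**Remark 1.** The proof of Theorem 1 applies (2) to compositions with many more than $D$ parts. Theorem 4(ii) removes this feature for kernel estimators. We make no claim about nonlinear estimators that are coherent only up to $D$ parts, nor about the best constant in Corollary 1.

## 5. Application: minerals processing

In the case study of [21], each particle ends in a value stream or a waste stream. Let $\mu^{(v)}$ and $\mu^{(w)}$ be the estimated distributions for the two streams, and let $\mu$ be their sum. The Tromp map is $\Theta=\mathrm d\mu^{(v)}/\mathrm d\mu$. For a coherent method, the map $\Theta_\Pi$ computed from the reduced data satisfies
$$
\Theta_\Pi\circ\Pi=\mathbb E_{\mu/2}[\Theta\mid\Pi],
$$
because both sides have $\mu$-integral $\mu^{(v)}(\Pi^{-1}B)$ over every set $\Pi^{-1}B$. All ternary diagrams are then averages of one map on the full simplex, and two diagrams that share two minerals imply the same Tromp curve for their ratio.

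Most of those compositions contain zeros, which were replaced in [21] by small positive numbers. Formula (3) needs no replacement: a zero part stays zero, so each observation is smoothed within its own face. The argument following (3) remains valid, provided that particles containing none of the selected minerals are discarded when a subcomposition is formed. Our risk bounds concern data without zeros.

## 6. Proofs

### 6.1. Proof of Theorem 1

We split every part into $n$ pieces, so that different observations occupy almost disjoint blocks of pieces. A draw from the estimate must then lie almost entirely in one block, and that block carries information about one observation only.

**Lemma 1.** *Let $T$ be coherent, let $\mathbf x,\tilde{\mathbf x}\in\Delta_k^n$, and let $Y\sim T(\mathbf x)$ and $\tilde Y\sim T(\tilde{\mathbf x})$.*

*(a) $\mathbb E[Y]=n^{-1}\sum_ix^i$.*

*(b) If $\varphi$ is 1-Lipschitz for $\|\cdot\|_1$, then $|\mathbb E\varphi(Y)-\mathbb E\varphi(\tilde Y)|\le\max_i\|x^i-\tilde x^i\|_1$.*

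*(c) $\mathbb E[Y_1(1-Y_1)]\le2n^{-1}\sum_ix_1^i(1-x_1^i)$.*

**Proof of Lemma 1.** (a) For $t\in(0,1)^n$, let $m(t)$ be the mean of the first part under the law assigned to the sample $((t_i,1-t_i))_i$. Amalgamating the sample $((s_i,t_i,1-s_i-t_i))_i$ in three ways gives $m(s+t)=m(s)+m(t)$ whenever $s,t,s+t\in(0,1)^n$. Setting $m(t)=j\,m(t/j)$ for large integers $j$, and then taking differences, extends $m$ additively to $\mathbb R^n$. The extension is bounded on a cube, so it is linear. Its coefficients are equal by symmetry, and they sum to one because $m(t)+m(1-t)=1$. The case of general $k$ follows by amalgamation.

(b) Let $\gamma^i\in\Delta_{k^2}$ be the mixture, with weights $1-\varepsilon$ and $\varepsilon$, of a maximal coupling and the product coupling of the probability vectors $x^i$ and $\tilde x^i$. Its off-diagonal mass is at most $\frac12\|x^i-\tilde x^i\|_1+\varepsilon$. Let $Z\sim T(\gamma^1,\dots,\gamma^n)$. Its vectors of row sums and column sums have laws $T(\mathbf x)$ and $T(\tilde{\mathbf x})$, and their $\ell^1$ distance is at most twice the off-diagonal mass of $Z$. Apply (a) and let $\varepsilon\to0$.

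(c) We may assume $k=2$. Put $t_i=x_1^i$, and draw $Z$ from the law assigned to the sample $((t_i/2,t_i/2,1-t_i))_i$. Then $Z_1+Z_2$ has the law of $Y_1$. Let $\phi(r)=r/(1+r)$ and $q(t)=t/(2-t)$. By (a) and coherence under subcompositions, $\phi(Z_1/Z_3)$ and $\phi(Z_2/Z_3)$ both have mean $n^{-1}\sum_iq(t_i)$. Since $\phi$ is concave,
$$
\mathbb E[q(Y_1)]=\mathbb E\Big[\phi\Big(\frac{Z_1+Z_2}{2Z_3}\Big)\Big]\ge\frac1n\sum_iq(t_i).
$$
Subtract this from (a), and use $\frac12t(1-t)\le t-q(t)\le t(1-t)$. $\square$

We now prove (4) for $n\geq2$. Fix $\mathbf x\in\Delta_k^n$ and $\varepsilon\in(0,1/n)$. Put $q_{il}=\varepsilon$ for $l\ne i$, and $q_{ii}=1-(n-1)\varepsilon$. Consider the sample with $nk$ parts whose $i$th observation is $(q_{i1}x^i,\dots,q_{in}x^i)$. Draw $(Z^1,\dots,Z^n)$ from the law assigned to it, where each block $Z^l$ has $k$ coordinates, and put $\zeta_l=\|Z^l\|_1$. By amalgamation and Lemma 1(c),
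$$
\sum_lZ^l\sim T(\mathbf x),\qquad\mathbb E[\zeta_l(1-\zeta_l)]\le4\varepsilon.
$$
Let $\varphi$ be 1-Lipschitz on $[0,1]^k$ for $\|\cdot\|_1$, with $\varphi(0)=0$. Comparison with the largest block gives
$$
\Big|\varphi\Big(\sum_lZ^l\Big)-\sum_l\varphi(Z^l)\Big|\le2\big(1-\max_l\zeta_l\big)\le2\sum_l\zeta_l(1-\zeta_l).
$$
Hence $\int\varphi\,\mathrm dT(\mathbf x)=\lim_{\varepsilon\to0}\sum_l\mathbb E\varphi(Z^l)$.

The vector $(Z^l,1-\zeta_l)$ has the law assigned to the $(k+1)$-part sample $((q_{il}x^i,1-q_{il}))_i$. By Lemma 1(b), $\mathbb E\varphi(Z^l)$ is a Lipschitz function of that sample, so it extends continuously to the closure of $\Delta_{k+1}^n$. As $\varepsilon\to0$, the sample tends to one consisting of $(x^l,0)$ and $n-1$ copies of $(0,\dots,0,1)$. By symmetry, there is therefore a single function $\Lambda_\varphi$ such that
$$
\int\varphi\,\mathrm dT(\mathbf x)=\sum_l\Lambda_\varphi(x^l).
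$$
Taking equal observations shows that $\Lambda_\varphi(x)=n^{-1}\int\varphi\,\mathrm dP_x$. Every Lipschitz function on $\Delta_k$ is the restriction of a multiple of such a $\varphi$, so (4) follows.

The mean in (5) is given by Lemma 1(a). By splitting one part in two, we see that $(s,t)\mapsto\mathbb E_{(s,t,1-s-t)}[Y_1Y_2]$ is additive in each variable. It is also positive, so it equals $(1-b)st$ for some $b<1$. Amalgamation gives $\mathbb E_x[Y_jY_l]=(1-b)x_jx_l$ for all $k$ and all $j\ne l$. Summing over $l\neq j$ gives $\mathrm{Var}_x(Y_j)=b\,x_j(1-x_j)$. Thus $b\ge0$ and (5) holds. $\square$

### 6.2. Proof of Theorem 2

For $u>0$, let $L_u$ be the law of $Y_1/(uY_2)$ under $P_{\mathcal C(u,1)}$. Under $P_{\mathcal C(u,v,1)}$, put $U=Y_1/(uY_3)$ and $V=Y_2/(vY_3)$. Coherence gives
$$
U\sim L_u,\qquad V\sim L_v,\qquad 1/U\sim L_{1/u},\qquad U/V\sim L_{u/v},\tag{6}
$$
and also $(uU+vV)/(u+v)\sim L_{u+v}$.

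Suppose that $T(\mathbf x)$ has a square integrable density. By (4), so does $P_x$ for $x=x^1$. The set $\{s:1-s_D<\varepsilon\}$ has volume $\varepsilon^d/d!$. Since $d\geq2$, the Cauchy–Schwarz inequality gives $\mathbb P_x(1-Y_D<\varepsilon)=o(\varepsilon)$. Hence, for $u=x_D/(1-x_D)$,
$$
L_u\big((R,\infty)\big)=o(1/R),\qquad R\to\infty.\tag{7}
$$
Since $(uU+vV)/(u+v)\sim L_{u+v}$, property (7) passes from $u+v$ to $u$, and from $u$ to $2u$. So it holds for all $u$. By (6), we also have $L_u((0,1/R))=o(1/R)$.

Let $\chi_R(r)=\min(r,R)+\min(1/r,R)$ and $\Phi_R(u)=\int\chi_R\,\mathrm dL_u$. With $v=u$,
$$
\Phi_R(u)-\Phi_R(2u)=\mathbb E\Big[\frac{\chi_R(U)+\chi_R(V)}2-\chi_R\Big(\frac{U+V}2\Big)\Big].
$$
The integrand equals $(U-V)^2/\{2UV(U+V)\}$ when $U,V\in[1/R,R]$. On the complementary event, which has probability $o(1/R)$, it is at least $-(R+1)$. By monotone convergence,
$$
\liminf_{R\to\infty}\{\Phi_R(u)-\Phi_R(2u)\}\ge\mathbb E\Big[\frac{(U-V)^2}{2UV(U+V)}\Big].
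$$
Add these inequalities for $u=1/2$ and $u=1$. Since $\Phi_R(1/2)=\Phi_R(2)$ by (6), we get $U=V$ almost surely. Thus $L_1$ is a point mass, and $b=0$ in (5). But then $P_x$ is a point mass, which is a contradiction. $\square$

### 6.3. Proof of Theorem 3

The $L^1$ distance is unchanged by the diffeomorphism $\ell(s)=(\log(s_j/s_D))_{j\le d}$ from $\Delta_D$ to $\mathbb R^d$. The density of $\ell(X^1)$ is $g(z)=f(s)\prod_{j=1}^Ds_j$, where $s=\ell^{-1}(z)$. We have $\partial s_i/\partial z_j=s_i(\mathbb 1_{\{i=j\}}-s_j)$ and $\prod_js_j\le e^{-\|z\|_\infty}$. So, if $f\in C^r(\mathcal S_d)$, then for every $m\geq0$,
$$
[g]_{r,m}:=\sum_{|\gamma|\le r}\int(1+\|z\|)^m|\partial^\gamma g(z)|\,\mathrm dz<\infty.
$$
The following lemma uses standard $L^1$ arguments [11].

**Lemma 2.** *Let $0<b\le1/2$ and $1\le a\le1+2b$. Let $W$ be a centered random vector in $\mathbb R^d$ with a bounded density $p$, such that $\mathbb E\|W\|^{2j}\le C_jb$ for all $j\ge1$. Put $Ah(z)=a^{-d}\,\mathbb E[h((z-W)/a)]$. If $h$ has bounded continuous derivatives up to order $r+2$, then*
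$$
[Ah-h]_{r,m}\le Cb\,[h]_{r+2,m+1},\tag{8}
$$
*where $C$ depends only on $d,r,m$ and the $C_j$. Under (A2), the estimator $\hat g(z)=n^{-1}\sum_ip(z-a\ell(X^i))$ has mean $Ag$, and*
$$
\mathbb E\|\hat g-Ag\|_{L^1}\le C\,(\|p\|_\infty/n)^{1/2}.\tag{9}
$$

**Proof of Lemma 2.** The dilations $h_t(z)=t^{-d}h(z/t)$, for $1\le t\le2$, are uniformly bounded operators for each of these norms. Since $\partial_th_t=-t^{-1}(d\,h+z\cdot\nabla h)_t$, we have $[h_a-h]_{r,m}\le Cb\,[h]_{r+1,m+1}$. Since $W$ is centered,
$$
Ah(z)-h_a(z)=\mathbb E\int_0^1(1-t)\,W^\top\nabla^2h_a(z-tW)\,W\,\mathrm dt.
$$
Differentiate this identity and use $1+\|z\|\le(1+\|z-tW\|)(1+\|W\|)$. We obtain
$$
[Ah-h_a]_{r,m}\le C\,\mathbb E\big[\|W\|^2(1+\|W\|)^m\big]\,[h]_{r+2,m},
$$
which proves (8).

Next, $\mathrm{Var}(\hat g(z))\le n^{-1}\|p\|_\infty Ag(z)$. By the Cauchy–Schwarz inequality and (8), $\int\sqrt{Ag}\le C\,[Ag]_{0,d+1}^{1/2}\le C$. This proves (9). $\square$

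For the stable kernel, $\ell(Y)=a\ell(x)+W$, with $a=1/\alpha\le1+2b$ and $W_j=\log S_j-\log S_D$. Recall the classical formula
$$
\mathbb E[S_1^{-q}]=\frac{\Gamma(1+q/\alpha)}{\Gamma(1+q)},\qquad\mathrm{Re}(q)>-\alpha.
$$
It shows that the $j$th cumulant of $-\log S_1$ is $(\alpha^{-j}-1)(\log\Gamma)^{(j)}(1)$, which is $\mathcal O(b)$ for each $j$. Every central moment is therefore $\mathcal O(b)$, and the moment condition of Lemma 2 holds. The same formula gives, for real $t$,
$$
\big|\mathbb E[S_1^{\mathrm it}]\big|^2=\frac{\sinh(\pi t)}{\alpha\sinh(\pi t/\alpha)}\le2e^{-\pi b|t|}.
$$
By Fourier inversion, the density of $\log S_1$ is at most $1/b$. Conditioning on $S_D$ gives $\|p\|_\infty\le b^{-d}$. The theorem follows from (8) with $r=m=0$, and (9). $\square$

### 6.4. Proof of Theorem 4

We begin with the idea. A kernel with covariance (5) has standard deviation of order $b^{1/2}$. We will show that most of its mass nevertheless lies within $\mathcal O(b)$ of its center, so that it smooths very little. Merging two parts averages their relative errors. By Jensen's inequality, the relative error of a ratio should then become less dispersed as the ratio grows. But the ratios $u$ and $1/u$ are equally dispersed on the logarithmic scale. So Jensen's inequality must be nearly an equality, and we exploit this at every scale.

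**Lemma 3.** *Let $D\ge3$, and let $P$ be a weakly coherent kernel of mass one. There is $\eta\in[0,\infty)^D$ such that $\mathbb E_x[Y]=(1-\kappa)x+\eta$ for all $x$, where $\kappa=\|\eta\|_1$.*

**Proof of Lemma 3.** We have $\mathbb E_x[Y_j]=m_j(x_j)$ for measurable functions $m_j$ with values in $[0,1]$, and $\sum_jm_j(x_j)=1$. Use the coordinates $x_1,\dots,x_d$ and differentiate in the sense of distributions. This gives $m_j'(x_j)=m_D'(x_D)$ for $j\le d$. Differentiating in a second coordinate gives $m_D''=0$. Hence $m_j(t)=at+\eta_j$ almost everywhere, with $a+\sum_j\eta_j=1$.

For any given $j$ and $t$, some point of the slice $\{x_j=t\}$ has all its other coordinates outside the exceptional sets. So the formula holds for every $t$. Letting $t\to0$ gives $\eta_j\ge0$. $\square$

The key estimate has $\beta/\lambda$ where Chebyshev's inequality would give $\beta/\lambda^2$.

**Proposition 1 (Concentration estimate).** *Let $D\ge3$, let $f$ be a density on $\Delta_D$, and let $Q\subset\Delta_D$ be compact. For $P$ and $\kappa$ as in Lemma 3, put*
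$$
\beta=\kappa+\int\mathbb E_x\|Y-x\|^2f(x)\,\mathrm dx.
$$
*There is a constant $C$, depending only on $f$ and $Q$, such that*
$$
\sup_{x\in Q}\mathbb P_x(\|Y-x\|>\lambda)\le C\beta/\lambda\qquad\text{for all }\lambda>0.
$$

**Proof of Proposition 1.** Put $\delta_{ij}(x,y)=\min\{1,|\log(y_i/y_j)-\log(x_i/x_j)|\}$. Uniformly for $x$ in a compact subset of $\Delta_D$ and $y\in\Delta_D$,
$$
c\max_{i\ne j}\delta_{ij}(x,y)\le\|y-x\|\le2\max_{i\ne j}\delta_{ij}(x,y).\tag{10}
$$

*Step 1: second moments.* We show that, for every compact $Q'\subset\Delta_D$,
$$
\sup_{x\in Q'}\mathbb E_x\|Y-x\|^2\le C_{f,Q'}\,\beta.\tag{11}
$$
By weak coherence, $(\mathbb E_x\delta_{ij}(x,Y)^2)^{1/2}=\nu_{ij}(\log(x_i/x_j))$ for some function $\nu_{ij}$. For distinct $i,j,l$, the definition and Minkowski's inequality give
$$
\nu_{ji}(t)=\nu_{ij}(-t),\qquad\nu_{il}(s+t)\le\nu_{ij}(s)+\nu_{jl}(t).\tag{12}
$$
Let $G_{ij}$ be the set of points having a neighborhood on which $\nu_{ij}\le C\sqrt\beta$, with the neighborhood and $C$ independent of $P$. This set is open.

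Fix a compact set $Q_0$ with $F(Q_0)>0$. Let $g_{ij}$ be the density of the image of $F|_{Q_0}$ under $x\mapsto\log(x_i/x_j)$. By (10), $\int\nu_{ij}g_{ij}\le C\sqrt\beta$. The function
$$
\omega(t)=\int\min\{g_{ij}(s),g_{jl}(t-s)\}\,\mathrm ds
$$
is continuous, by continuity of translations in $L^1$, and it has a positive integral. Integrating $\nu_{il}(t)\le\nu_{ij}(s)+\nu_{jl}(t-s)$ against this minimum gives $\omega(t)\nu_{il}(t)\le C\sqrt\beta$. So every $G_{il}$ is non-empty. By (12),
$$
G_{il}\supseteq G_{ij}+G_{jl}\supseteq G_{il}+(G_{jl}-G_{jl}).
$$
The set $G_{jl}-G_{jl}$ contains a neighborhood of $0$, so $G_{il}=\mathbb R$. Compactness and (10) give (11).

*Step 2: symmetrization.* The rest of the proof uses only weak coherence, (11), and the bound $\mathbb E_x[Y_j]\le x_j+\beta$ from Lemma 3. Let $\bar P_x$ be the average, over all permutations $\sigma$ of the parts, of the law of $\sigma^{-1}Y$ under $P_{\sigma x}$. This kernel inherits the three properties, and $P_x\le D!\,\bar P_x$. We may thus assume that $P$ commutes with permutations.

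The law of $(Y_i/Y_j)/(x_i/x_j)$ then depends only on $u=x_i/x_j$, and we call it $L_u$. Let $x(u,v)=\mathcal C(u,v,1,\dots,1)$. Under $P_{x(u,v)}$, the variables $U=Y_1/(uY_3)$ and $V=Y_2/(vY_3)$ satisfy (6).

*Step 3: merged ratios.* Fix $\lambda\in(0,1]$. No constant below depends on $\lambda$. For $r>0$, define
$$
z(r)=\frac{r-1}{r+1}=\tanh\Big(\frac{\log r}2\Big),\qquad\chi(r)=\sqrt{\lambda^2+z(r)^2},\qquad\Phi(u)=\int\chi\,\mathrm dL_u.
$$
The function $\chi$ takes values in $[\lambda,\lambda+1]$. It is 2-Lipschitz in $r$ and $\frac12$-Lipschitz in $\log r$. Since $\chi(1/r)=\chi(r)$, we have $\Phi(1/u)=\Phi(u)$. By weak coherence for the amalgamation of the first two parts,
$$
\Psi(w)=\mathbb E_{x(u,v)}\Big[\chi\Big(\frac{Y_1+Y_2}{wY_3}\Big)\Big],\qquad w=u+v,
$$
depends only on $w$. We claim that
$$
|\Psi(w)-\Phi(w)|\le C\beta\qquad\text{for almost every }w\in[1,3].\tag{13}
$$
Take $x=x(w-v,v)$ with $0<v<1/2$. The argument of $\chi$ is then $(1-v/w)U+Y_2/(wY_3)$, so
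$$
|\Psi(w)-\Phi(w-v)|\le v+\mathbb E_x\min\{1,2Y_2/Y_3\}\le v+\mathbb P_x(Y_3<x_3/2)+\frac{4\,\mathbb E_x[Y_2]}{x_3}.
$$
Here $x_3\ge1/(D+1)$ and $\mathbb E_x[Y_2]\le v+\beta$. The law of $Y_3$ is the same at $x$ as at $x(w/2,w/2)$, and the latter point stays in a compact set. By (11), the probability is at most $C\beta$. Thus $|\Psi(w)-\Phi(w-v)|\le C(v+\beta)$. Average over $v\in(0,\varepsilon)$ and let $\varepsilon\to0$. This proves (13) at every Lebesgue point of $\Phi$.

*Step 4: the Jensen gaps are small on average.* Fix $\theta\in[1/3,1/2]$ and put $\bar\theta=1-\theta$. For $w\in[1,3]$, we work under $P_{x(\theta w,\bar\theta w)}$ and define
$$
J(w)=\mathbb E\big[\theta\chi(U)+\bar\theta\chi(V)-\chi(\theta U+\bar\theta V)\big]=\theta\Phi(\theta w)+\bar\theta\Phi(\bar\theta w)-\Psi(w).
$$
We integrate against the weight $\gamma(w)=\theta\,\mathbb 1_{\{w<1/\theta\}}+\bar\theta\,\mathbb 1_{\{w<1/\bar\theta\}}$. On the logarithmic scale, this is a multiple of the classical stationary density of a reflected random walk [13, Chapter VI].

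Put $a=-\log\theta$, $\bar a=-\log\bar\theta$ and $H(t)=\int_0^t\Phi(e^s)\,\mathrm ds$. Since $H$ is odd,
$$
\begin{aligned}
\int_1^3\{\theta\Phi(\theta w)+\bar\theta\Phi(\bar\theta w)\}\gamma(w)\frac{\mathrm dw}w
&=\theta^2H(a)+\bar\theta^2H(\bar a)+\theta\bar\theta\{H(a-\bar a)+H(\bar a)+H(\bar a-a)+H(a)\}\\
&=\theta H(a)+\bar\theta H(\bar a)=\int_1^3\Phi(w)\gamma(w)\frac{\mathrm dw}w.
\end{aligned}
$$
Together with (13), this gives
$$
\int_1^3J(w)\gamma(w)\frac{\mathrm dw}w\le C\beta.\tag{14}
$$

*Step 5: recursion over scales.* Since $|z''|\le4$,
$$
\chi''(r)\ge\frac{\lambda^2z'(r)^2}{(\lambda^2+z(r)^2)^{3/2}}-4.
$$
So $\chi(r)+2r^2$ is convex on $(0,\infty)$, with second derivative at least $c/\lambda$ on $[e^{-\lambda},e^\lambda]$. Consider the events
$$
B=\{|\log U|\le1,\ |\log V|\le1\},\qquad E=\{|\log U|\le\lambda,\ |\log V|\le\lambda,\ |\log(U/V)|>\lambda/4\}.
$$
On $B$, the integrand defining $J(w)$ is at least $c\lambda\mathbb 1_E-(U-V)^2$. Off $B$, it is at least $-1$. The points $x(\theta w,\bar\theta w)$ stay in a fixed compact set, so (10) and (11) give $\mathbb E[(U-V)^2\mathbb 1_B]+\mathbb P(B^c)\le C\beta$. Therefore, uniformly in $\theta$ and $w$,
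$$
J(w)\ge c\lambda\,\mathbb P_{x(\theta w,\bar\theta w)}(E)-C\beta.\tag{15}
$$

Let $\tau_u(\lambda)=L_u(\{r:|\log r|>\lambda\})$ and $\tau=\sup_{1/2\le u\le2}\tau_u$. For $w\in[3/2,2)$, we have $\gamma(w)\ge1/3$, and both $\theta w$ and $\bar\theta w$ lie in $[1/2,2]$. For these $w$, (6) shows that the probability in (15) is at least $\tau_{\theta/\bar\theta}(\lambda/4)-2\tau(\lambda)$. For the other $w$, we bound it below by $0$. Insert these bounds in (14). Since $\theta/\bar\theta$ covers $[1/2,1]$ and $\tau_{1/u}=\tau_u$, we obtain
$$
\tau(\lambda/4)\le2\tau(\lambda)+C\beta/\lambda,\qquad0<\lambda\le1.
$$
The numbers $t_j=4^{-j}\tau(4^{-j})$ thus satisfy $t_{j+1}\le t_j/2+C\beta$. Also $t_0\le C\beta$, by (10) and (11). So $t_j\le C\beta$ for all $j$, and monotonicity gives $\tau(\lambda)\le C\beta/\lambda$ on $(0,1]$.

Finally, take $v=\sqrt u$ in (6) and write $U=(U/V)V$. This gives $\tau_u(\lambda)\le2\tau_{\sqrt u}(\lambda/2)$. Finitely many iterations extend the bound on $\tau_u$ to any compact set of ratios $u$, and (10) completes the proof. $\square$

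The next lemma says that a concentrated kernel produces large fluctuations.

**Lemma 4.** *Let $f$ be a density, and let $Q\subset\Delta_D$ be compact with $F(Q)>0$. There are $c>0$ and $h_0\in(0,1]$ with the following property. If $0<h\le h_0$, and $P$ is a kernel of mass one with $\mathbb P_x(\|Y-x\|\le h)\ge1/2$ on $Q$, then its estimator has $\mathrm{MIAE}_f\ge c\,(1+nh^d)^{-1/2}$.*

**Proof of Lemma 4.** Choose $\delta>0$ such that $B=Q\cap\{f\ge\delta\}$ has volume $|B|>0$. Tile $\mathbb R^d$ by half-open cubes of side $h$, with a vertex at the origin. At most $(2/h)^d$ of them meet $B$. So at least $|B|/(2h^d)$ cubes $I$ satisfy $|I\cap B|\ge\frac12|B|(h/2)^d$. Call these cubes heavy.

Let $I^*$ be the concentric half-open cube of side $3h$, and put $\xi_I^i=P_{X^i}(I^*)\in[0,1]$. Each point lies in $3^d$ of the sets $I^*$, so $\mathbb E[\xi_I^1]>1/4$ for at most $4\cdot3^d$ cubes. We also have $\xi_I^1\ge1/2$ when $X^1\in I\cap B$. Hence every other heavy cube satisfies
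$$
\sigma_I^2:=\mathrm{Var}(\xi_I^1)\ge\delta|I\cap B|/16\ge ch^d.
$$
If $h_0$ is small, there are at least $ch^{-d}$ such cubes.

The sum $Z_I=\sum_i(\xi_I^i-\mathbb E\xi_I^i)$ satisfies $\mathbb E[Z_I^4]\le3n^2\sigma_I^4+n\sigma_I^2$. By Hölder's inequality,
$$
\frac{\mathbb E|Z_I|}n\ge\frac{(\mathbb E[Z_I^2])^{3/2}}{n\,(\mathbb E[Z_I^4])^{1/2}}\ge\frac{\sigma_I^2}{\sqrt{1+3n\sigma_I^2}}\ge\frac{ch^d}{\sqrt{1+nh^d}}.
$$
If $\hat F$ denotes the estimator, then $n^{-1}\sum_I\mathbb E|Z_I|\le3^d\,\mathbb E\|\hat F-\mathbb E\hat F\|_{\mathrm{TV}}\le2\cdot3^d\,\mathrm{MIAE}_f$. The lemma follows. $\square$

We can now prove Theorem 4. Let $\rho$ be the risk in (i), or the larger of the two risks in (ii).

In case (i), the method is a kernel estimator by Theorem 1. In case (ii), we may assume $\rho<1$, so that the constant mass $m$ of the kernel is positive. Since $|m-1|$ is at most the total variation error, dividing the kernel by $m$ at most doubles the risk. So we may assume $m=1$. In both cases, let $X$ be drawn from a target density, and then $Y$ from $P_X$. The law of $Y$ is the mean of the estimator, so
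$$
|\mathbb E\varphi(Y)-\mathbb E\varphi(X)|\le\rho\qquad\text{whenever }|\varphi|\le1.\tag{16}
$$

In case (i), take $\varphi=\|\cdot\|^2$. By (5), $b\,\mathbb E[1-\|X\|^2]\le\rho$, so $b\le C\rho$. Also $\kappa=0$ and $\beta\le b$ in Proposition 1. When $d=1$, we apply that proposition on $\Delta_3$ with the uniform density, at the points $(x_1,x_2/2,x_2/2)$, and then amalgamate.

In case (ii), let $\mu_0\ne\mu_1$ be the two mean vectors. By Lemma 3 and (16), $\|\eta-\kappa\mu_j\|_\infty\le\rho$ for $j=0,1$. So $\kappa\le C\rho$. Taking $f=f_0$, we get
$$
\mathbb E\|Y-X\|^2=\mathbb E\|Y\|^2-\mathbb E\|X\|^2-2\,\mathbb E\langle X,\eta-\kappa X\rangle\le\rho+2\kappa,
$$
and so $\beta\le C\rho$ again.

Fix a compact set $Q$ with $F(Q)>0$. In both cases, Proposition 1 provides a constant $C_1$ such that $\mathbb P_x(\|Y-x\|>h)\le C_1\rho/h$ for all $x\in Q$ and $h>0$. Take $h=h_0n^{-1/(d+2)}$. Either $\rho\ge h/(2C_1)$, or Lemma 4 applies and gives $\rho\ge c\,(1+n^{2/(d+2)})^{-1/2}$. Each alternative implies $\rho\ge c\,n^{-1/(d+2)}$. $\square$

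### 6.5. Proof of Theorem 5

We may assume that $n$ is large.

(a) Multinomial counts and Dirichlet parameters both add when parts are merged, so (2) holds for amalgamations. The kernel is a small perturbation of the operator of Goodman and Sharma [15].

For $m\in\mathbb N_0^D$, write $p_m(x)=(\|m\|_1!/\prod_jm_j!)\prod_jx_j^{m_j}$. Let $\mathcal M$ be the set of $m$ with $\|m\|_1=N$ and all entries positive, and put
$$
\tilde f=\sum_{m\in\mathcal M}\Big\{\frac1n\sum_ip_m(X^i)\Big\}K_m.
$$
For $t\ge1$ and $\delta>0$, the Kullback–Leibler divergence of $\mathrm{Gamma}(t)$ relative to $\mathrm{Gamma}(t+\delta)$ is
$$
\log\Gamma(t+\delta)-\log\Gamma(t)-\delta(\log\Gamma)'(t)\le\delta^2.
$$
A Dirichlet vector is a normalized vector of independent Gamma variables. So Pinsker's inequality gives $\|K_{m+x/N}-K_m\|_{L^1}\le2/N$ for $m\in\mathcal M$. Since $f$ is bounded, the expected $L^1$ distance between the estimator and $\tilde f$ is at most $2/N+\sum_j\mathbb E[(1-X^1_j)^N]=\mathcal O(1/N)$.

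Next, $p_m=\frac{N!}{(N+d)!}K_{m+1}$ and $K_m=\frac{(N-1)!}{(N-D)!}p_{m-1}$. Hence
$$
\mathbb E\tilde f(s)=(1+\mathcal O(1/N))\,\mathbb Ef(\xi),\qquad\xi\sim\mathrm{Dirichlet}(M'+2),\quad M'\sim\mathrm{Multinomial}(N-D,s).
$$
Uniformly in $s$, both $\mathbb E[\xi]-s$ and $\mathbb E\|\xi-s\|^2$ are $\mathcal O(1/N)$. By Taylor's formula, the bias of $\tilde f$ is $\mathcal O(1/N)$.

Finally, as in [20], the generating function $\sum_j\binom{2j}jt^j=(1-4t)^{-1/2}$ gives
$$
\sum_{\|m\|_1=N}\int p_m^2=\frac{N!^2}{(2N+d)!}\sum_{\|m\|_1=N}\prod_j\binom{2m_j}{m_j}=\frac{4^NN!\,\Gamma(N+D/2)}{(2N+d)!\,\Gamma(D/2)}=\mathcal O(N^{-d/2}).
$$
Since $\mathcal M$ has $\mathcal O(N^d)$ elements, the Cauchy–Schwarz inequality yields
$$
\mathbb E\|\tilde f-\mathbb E\tilde f\|_{L^1}\le\sum_{m\in\mathcal M}\Big(\frac{\|f\|_\infty}n\int p_m^2\Big)^{1/2}=\mathcal O(n^{-1/2}N^{d/4}).
$$
The choice of $N$ gives the stated rate.

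(b) Identity (2) for subcompositions is immediate. Apply Lemma 2 with $a=1$ and $W_j=\sqrt b\,(G_j-G_D)$, for which $\|p\|_\infty\le b^{-d/2}$. The MIAE is $\mathcal O(b+n^{-1/2}b^{-d/4})$, and the choice of $b$ gives the rate.

(c) This is the twicing device of [24]. Identity (2) is preserved by composing kernels and by taking linear combinations. In the notation of Section 6.3, the estimator is $2\hat g-A\hat g$, and its bias is $-(A-I)^2g$. Two applications of (8) give
$$
\|(A-I)^2g\|_{L^1}\le Cb\,[(A-I)g]_{2,1}\le Cb^2\,[g]_{4,2}.
$$
Since $A$ is a contraction of $L^1$, the stochastic error is at most three times the bound in (9). The MIAE is therefore $\mathcal O(b^2+n^{-1/2}b^{-d/2})$, and the choice of $b$ gives the rate. $\square$
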